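# Online Learning of Decision Lists with Many Alternations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nevo and El-Yaniv (2002) showed that a decision list with $r$ nodes and a constant number $D$ of layers, over $n$ variables, can be learned online with $O(r^D\log n)$ mistakes. We study lists with any number of layers. For every fixed $\varepsilon>0$ we give a deterministic algorithm that makes $O(2^{r^\varepsilon}\log n)$ mistakes and takes time $n^{\mathrm{poly}(\log\log n)}$ per trial, whatever the value of $r$. In comparison, the algorithm of Klivans and Servedio (2006) makes $2^{\tilde O(r^{1/3})}\log n$ mistakes in time $n^{\tilde O(r^{1/3})}$. A second algorithm takes time $rn^{1+o(1)}$ per trial and makes $O(2^{r^\varepsilon}n^{1-1/\mathrm{poly}(\log\log n)})$ mistakes. To our knowledge, it is the first polynomial time algorithm that learns all decision lists of polylogarithmic length with $o(n)$ mistakes.

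## 1. Introduction

A decision list with $r$ nodes over $n$ variables can be written with $O(r\log n)$ bits, and a learner with unlimited time needs only that many mistakes. How close an efficient learner can come to this bound is an old question (Blum, 1996).

Nevo and El-Yaniv (2002) addressed it for lists with few *layers*, that is, maximal runs of nodes with the same output. On a list with $D$ layers, their Multi-Layered Winnow makes $O(D^2r^D\log n)$ mistakes. This exceeds $n$ once $D$ reaches $\log n/\log r$. Later work obtained bounds that are subexponential in $r$ for all $D$, but at the price of a power of $r$ in the exponent of the running time.

We show that this price is unnecessary. The table compares our two results with earlier ones. Here $0<\varepsilon\le1$ is any constant and $\delta=(\log\log n)^{-17/\varepsilon}$.

| Algorithm | Mistake bound | Time per trial |
|---|---|---|
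| Rivest's algorithm | $O(Dn)$ | $O(Dn)$ |
| Multi-Layered Winnow | $O(D^2r^D\log n)$ | $O(Dn)$ |
| Halving | $O(r\log n)$ | $n^{O(r)}$ |
| Winnow on monomials of degree $d$ | $2^{O(r/d^2+d\log d)}\log n$ | $n^{O(d)}$ |
| **Theorem 11** | $O(2^{r^\varepsilon}\log n)$ | $n^{O((\log\log n)^{8/\varepsilon})}$ |
| **Theorem 13** | $O(2^{r^\varepsilon}n^{1-\delta})$ | $rn^{1+o(1)}$ |

Theorem 11 replaces $r^D$ by $2^{r^\varepsilon}$, at a slightly superpolynomial cost in time. Theorem 13 keeps the running time almost linear in $n$. On lists of polylogarithmic length with at least $\log n$ layers, it improves on both Multi-Layered Winnow and Rivest's algorithm by a factor of at least $2^{(\log n)^{1-o(1)}}$. Neither result gives attribute efficiency, and we do not improve the bound $r^D$ for constant $D$.

Our main algorithm, called Focus, looks for a subsequence of its own mistakes on which few nodes of the list matter. We prove that every long block of instances either contains such a subsequence, or admits a short *hint* that raises the weights of many relevant variables at once. The length of a hint is proportional to the logarithm of the increase. Since weights cannot grow indefinitely, the hints are short in total, and we can try them all.

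Section 2 fixes notation and recalls a voting scheme. Section 3 reviews earlier results. Section 4 presents Focus, its analysis and the almost linear time algorithm. Section 5 lists open problems.

## 2. Preliminaries

Logarithms are to base 2. Constants in asymptotic notation may depend on $\varepsilon$.

### 2.1 The Mistake Bound Model

We use the model of Littlestone (1988). In each trial the learner receives an instance $x\in\{0,1\}^n$, predicts its label, and is told the label given by an unknown target. A mistake bound must hold for every target in the class and every sequence of instances. All our algorithms are deterministic.

### 2.2 Decision Lists

Variable $v$ *occurs* in $x$ if $x_v=1$. A decision list is a sequence of nodes $\langle v_1,o_1\rangle,\langle v_2,o_2\rangle,\dots$ with distinct variables and outputs in $\{0,1\}$. The label of $x$ is the output of the first node whose variable occurs in $x$. The variables in the list are *relevant*, and those listed before a relevant variable $v$ are its *predecessors*.

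We assume that the variable of the last node occurs in every instance. A list with negated variables and a default output takes this form once we add the $n$ negations and a constant variable. This changes $(n,r)$ to $(2n+1,r+1)$, which does not affect our asymptotic bounds.

Throughout, the target has at most $r$ nodes, where $2\le r\le n$ and $n\ge16$. Except in Section 4.2, the learner knows $r$. Instances at different positions of a sequence are regarded as distinct.

**Definition 1** *A sequence of instances is **$k$-focused** if there is a relevant variable $u$ that occurs in all of its instances, and fewer than $k$ predecessors of $u$ occur anywhere in the sequence.*

Every sequence is $r$-focused, by the variable of the last node. All instances of a $1$-focused sequence have the same label.

### 2.3 Voting among Experts

An *expert* is a deterministic online procedure that either predicts or abstains on each instance, and then sees the label. We combine $N$ experts by a mistake-driven form of the specialist scheme of Blum (1997); see also Littlestone and Warmuth (1994).

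The algorithm, Vote, gives each expert an initial score of 1. In each trial it predicts the label supported by the larger total score, breaking ties in favor of 0. If Vote is right, all experts are restored to their states before the trial. If it is wrong, the experts keep the example, the scores of the correct experts are multiplied by $3/2$, and those of the incorrect experts by $1/2$. Thus the experts run on the sequence of Vote's mistakes.

**Lemma 2** *If some expert makes $a$ predictions on the sequence of Vote's mistakes, and at most $M$ of them are wrong, then $a\le2\log N+3M$.*

**Proof** When Vote errs, the incorrect experts have at least as much score as the correct ones, so the total score does not increase. Hence $(3/2)^a3^{-M}\le N$. Take logarithms. ■

## 3. Related Results

### 3.1 Elimination and Halving

We use two classical algorithms as subroutines.

**Theorem 3 (Rivest 1987; Helmbold et al. 1990; Littlestone 1988)** *For decision lists with at most $r$ nodes, the online version of Rivest's algorithm makes $O(rn)$ mistakes in time $O(rn)$ per trial. The Halving algorithm makes $O(r\log n)$ mistakes in time $n^{O(r)}$ per trial.*

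### 3.2 Lists with Few Layers

For constant $D$, Balanced Winnow makes $O(r^{2D}\log n)$ mistakes (see Valiant, 1999). Dhagat and Hellerstein (1994) used greedy set cover to obtain a PAC algorithm whose sample size grows as $r^D\log n$, up to logarithmic factors. Nevo and El-Yaniv (2002, Theorem 26) attained the exponent $D$ online, with one copy of Winnow per layer. They also showed that their algorithm can be forced to make $(r/D)^D$ mistakes.

### 3.3 Polynomial Threshold Functions

The closest work on lists with many layers is that of Klivans and Servedio (2006). They represent a list as the sign of a polynomial of low degree and low weight, and run Winnow on the monomials. Podolskii and Proskurin (2022) sharpened the construction to weight $2^{O(r/d^2+d\log d)}$ at degree $d<\sqrt r$. Servedio, Tan and Thaler (2012) gave a better tradeoff for large $d$.

Beigel (1994) proved that some lists require weight $2^{\Omega(r/d^2)}$ at degree $d$. So constant degree requires weight $2^{\Omega(r)}$, and weight $2^{r^\varepsilon}$ requires degree $\Omega(r^{(1-\varepsilon)/2})$. Our algorithms do not use such representations.

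### 3.4 Borrowed Techniques

Our multiplicative promotions and their potential argument come from Winnow (Littlestone, 1988). Running one expert for each possible advice string is a standard device; see Ben-David, Pál and Shalev-Shwartz (2009). The lists in Definition 4 are built by greedy set cover. Renaming variables as they appear, as in Section 4.3, is familiar from the infinite attribute model (Blum, Hellerstein and Littlestone, 1995).

## 4. The Focus Algorithm

A *filter* is a deterministic procedure that reads instances in order, and accepts or rejects each one immediately. Its output is the subsequence of accepted instances. Our filters never look at labels.

The basic component is the cascade of Figure 1. Its parameters are an integer $a\ge1$, a real $q\ge1$, and positive weights $w(v)$ on the variables. We write $w(G)$ for the weight of a set $G$, and $W$ for the total weight.

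> **Cascade** $(w,a,q)$
>
> Let $S_0$ be the input. For $j=1,\dots,r$, stage $j$ reads $S_{j-1}$ and outputs $S_j$. On an instance $x$:
>
> 1. Call a variable *fresh* in $x$ if it occurs in $x$ and in fewer than $a$ earlier instances of $S_{j-1}$.
> 2. Accept $x$ if and only if the variables fresh in $x$ have total weight at most $W/q$.

*Figure 1: The cascade. All stages run online, one behind the other.*

Once the input has ended, we call a variable *rare at stage $j$* if it occurs in fewer than $a$ instances of $S_{j-1}$.

Put
$$I=\lceil\log\log n\rceil,\qquad K=4I+12.$$
Fix integers $b\ge2$ and $t\ge\max\{r,\,b\log(3n)\}$. We will construct filters that reduce a $bk$-focused sequence of length $t^K$ to a $k$-focused sequence of length $t$. Set
$$\sigma=t^2,\qquad a=\sigma^{I+1},\qquad q=a\sigma^2,$$
$$m_i=\sigma^{I+1-i}\quad(0\le i\le I+1),\qquad \lambda_i=\sigma^{2^{I+1-i}}\quad(1\le i\le I+1).$$
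Thus $m_0=a$, $m_{I+1}=1$, $\lambda_1\ge n$, $\lambda_i=\lambda_{i+1}^2$ and $\lambda_{I+1}=\sigma$. A *block* is a sequence of $\sigma aq=\sigma^{2I+5}$ instances. A sequence of length $t^K$ consists of exactly $\sigma$ blocks.

The next two definitions refer to a run of Cascade $(w,a,q)$ on a single block.

**Definition 4** *Fix a stage $j$. For each variable $v$, let $A_v$ be the set of the first $a$ instances of $S_j$ in which $v$ occurs, or all of them if there are fewer. Say that a variable $z$ **$i$-covers** $v$ if $|A_z\cap A_v|\ge m_i$. We define lists $Z_i$ and sets $C_i$ of variables, writing*
$$G_i(z)=\{v\notin C_i:\ z\text{ $i$-covers }v\}.$$

- *$Z_0$ lists all variables, and $C_0$ consists of the variables that are $0$-covered by one of them.*
- *For $1\le i\le I$, start with $Z_i$ and $C_i$ empty. While some $z$ has $w(G_i(z))>W/\lambda_i^2$, append the least such $z$ to $Z_i$ and add $G_i(z)$ to $C_i$.*
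- *$C_{I+1}$ consists of the variables that are not rare at stage $j$.*

From now on $G_i(z)$ refers to the final set $C_i$. For $i\le I$, every member of $C_i$ is $i$-covered by a member of $Z_i$. The members of $Z_i$ need not be relevant.

**Definition 5** *A **hint** is a triple $(j,i,c)$ of integers with $1\le j\le r$, $0\le i\le I$ and $1\le c\le\lambda_{i+1}^4$. Its **value** is $\lambda_{i+1}$. To apply it, take the $c$-th member $z$ of the list $Z_i$ of stage $j$, and multiply the weights of all variables in $G_{i+1}(z)$ by $\lambda_{i+1}$. If there is no such member, do nothing.*

*A **window** is a tuple $(j,v,z,s)$, where $j$ is a stage, $v$ and $z$ are variables, and $0\le s<a$ is an integer. Among the instances of $S_j$ in which both $v$ and $z$ occur, it selects those numbered $st+1,\dots,st+t$, as far as they exist.*

Let $\mathcal F_t$ be the family of filters in Figure 2, one for every window and every sequence of hints whose values have product at most $(3n)^b$. The sequence may be empty.

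> **Filter** $(h_1,\dots,h_p;\ \omega)$
>
> 1. Set all weights to 1, and divide the input into consecutive blocks.
> 2. For $\ell=1,\dots,p$: reject all instances of block $\ell$. When the block ends, run a new cascade on it with the current weights, and apply hint $h_\ell$.
> 3. Run a new cascade on block $p+1$ with the current weights. Accept exactly the instances selected by the window $\omega$.
> 4. Reject all later instances.

*Figure 2: A member of $\mathcal F_t$.*

Step 3 is online, and Step 2 uses only completed blocks. So this is a filter, and it takes time $\mathrm{poly}(n,t^K)$ per instance. Focus chains these filters together.

> **Focus** $(b)$, for an integer $b\ge K$
>
> 1. Let $J=\lceil\log_b r\rceil$, $B=\lceil br\log n\rceil$, $t_0=B^2$, and $t_\ell=t_{\ell-1}^K$ for $1\le \ell\le J$.
> 2. Create an expert for each label $o$ and each choice of filters $F_\ell\in\mathcal F_{t_\ell}$, $0\le\ell<J$. The expert passes its input through $F_{J-1},\dots,F_0$ in this order. It predicts $o$ on the instances that come out, and abstains on all others.
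> 3. Run Vote on these experts.

*Figure 3: The Focus algorithm.*

### 4.1 A Mistake Bound Analysis

We begin with the cascade, for arbitrary parameters $w$, $a$ and $q$.

**Lemma 6** *(a) In each instance of $S_j$, the variables that occur and are rare at stage $j$ have total weight at most $W/q$.*

*(b) If $|S_0|\ge(r+1)aq$, there are a stage $j$ and a relevant variable $v^*$ such that $v^*$ occurs in at least $a$ instances of $S_j$, and all predecessors of $v^*$ are rare at stage $j$.*

**Proof** A variable that is rare at stage $j$ is fresh at that stage whenever it occurs. This gives (a).

At any one stage, each variable is fresh in at most $a$ instances. The fresh weight summed over all instances is therefore at most $aW$, and the stage rejects at most $aq$ instances. Hence $|S_r|\ge aq\ge a$.

For $0\le j\le r$, let $p_j$ be the position in the target of the first variable that occurs in at least $a$ instances of $S_j$. It exists because the variable of the last node qualifies. The sequences are nested, so $1\le p_0\le\dots\le p_r\le r$. Thus $p_{j-1}=p_j$ for some $j$. Take $v^*$ to be the variable at this position. ■

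We now return to the parameters fixed before Definition 4.

**Lemma 7** *For every stage, $|Z_i|\le\lambda_{i+1}^4$ when $0\le i\le I$, and $w(G_i(z))\le W/\lambda_i^2$ for all $z$ when $1\le i\le I+1$. Applying a hint multiplies $W$ by at most $1+1/\sigma$.*

**Proof** We have $|Z_0|=n\le\lambda_1$. For $1\le i\le I$, each member of $Z_i$ adds more than $W/\lambda_i^2$ to the weight of $C_i$, so $|Z_i|\le\lambda_i^2=\lambda_{i+1}^4$.

For $i\le I$, the bound on $w(G_i(z))$ is the stopping condition in Definition 4. Each member of $G_{I+1}(z)$ is rare and occurs in one of the at most $a$ instances of $A_z$. By Lemma 6(a),
$$w(G_{I+1}(z))\le aW/q=W/\lambda_{I+1}^2.$$

Finally, a hint of value $\lambda$ adds at most $\lambda\cdot W/\lambda^2\le W/\sigma$ to the total weight. ■

The next lemma is the central step.

**Lemma 8** *Suppose that a relevant variable $u$ occurs in every instance of a block. For any positive weights and any integer $k\ge1$, at least one of the following holds.*

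1. *Some window selects a $k$-focused sequence of length $t$.*
2. *Some hint multiplies, by its value, the weights of at least $k$ predecessors of $u$ that occur in the block.*

**Proof** Since $\sigma\ge r+1$, Lemma 6(b) provides a stage $j$ and a variable $v^*$. We work at this stage. The variable $u$ is not rare, because $|S_{j-1}|\ge a$. Hence $v^*$ equals or precedes $u$.

Let $U$ consist of $v^*$ and its predecessors. Since $|A_{v^*}|=a=m_0$, the variable $v^*$ $0$-covers itself, and so $U\cap C_0\ne\emptyset$. Let $i$ be the largest index in $\{0,\dots,I\}$ with $U\cap C_i\neq\emptyset$. Choose $v\in U\cap C_i$ and a variable $z\in Z_i$ that $i$-covers it.

The set $A_z\cap A_v$ is an initial segment of the instances of $S_j$ in which both $z$ and $v$ occur. Let $Y$ consist of its first $m_i$ instances. Let $H$ be the set of predecessors of $v$ that occur in at least $m_{i+1}$ instances of $Y$.

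**Case 1: $|H|<k$.** Since $t$ divides $m_i$, we can split $Y$ into $m_i/t$ consecutive parts of length $t$. Each part is selected by a window $(j,v,z,s)$. The total number of occurrences in $Y$ of predecessors of $v$ outside $H$ is less than
$$r\,m_{i+1}=r\,m_i/t^2\le m_i/t.$$
So some part contains no such occurrence. In that part $v$ always occurs, and only predecessors in $H$ can occur. It is therefore $k$-focused.

**Case 2: $|H|\ge k$.** Let $y\in H$. Then $y$ precedes $v^*$, so it is rare, belongs to $U$, and precedes $u$. Because $y$ is rare, $A_y$ contains all its occurrences in $S_j$. Hence $|A_z\cap A_y|\ge m_{i+1}$.

Moreover, $y\notin C_{i+1}$. This follows from the maximality of $i$ when $i<I$, and from the rarity of $y$ when $i=I$. Thus $H\subseteq G_{i+1}(z)$. By Lemma 7, the position $c$ of $z$ in $Z_i$ is at most $\lambda_{i+1}^4$. So $(j,i,c)$ is the required hint. ■

**Lemma 9** *For every integer $k\ge1$ and every $bk$-focused sequence of length $t^K$, some filter in $\mathcal F_t$ outputs a $k$-focused sequence of length $t$. Furthermore, $|\mathcal F_t|\le n^{11b}t^K$.*

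**Proof** Let $u$ witness that the sequence is $bk$-focused. Let $V$ be the set of its predecessors that occur in the sequence, so $|V|<bk$.

Start with unit weights and go through the $\sigma$ blocks. If the first alternative of Lemma 8 holds for the current block and weights, stop. Otherwise apply a hint given by the second alternative and continue.

Suppose that $p\le\sigma$ hints have been applied, and let $\Pi$ be the product of their values. By Lemma 7, $W\le n(1+1/\sigma)^\sigma<3n$. Each hint has promoted at least $k$ members of $V$, and no weight ever decreases. Therefore
$$\Pi^k\le\prod_{y\in V}w(y)\le(3n)^{bk},$$
so $\Pi\le(3n)^b$. Every value is at least 2, which gives $p\le b\log(3n)\le t<\sigma$. The process must therefore stop at one of the $\sigma$ blocks. The hints used so far, together with the window for that block, define the required member of $\mathcal F_t$.

To count the filters, note that
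$$\sum_{\text{hints }h}\mathrm{value}(h)^{-6}=r\sum_{i=0}^{I}\lambda_{i+1}^{-2}\le\frac{2r}{\sigma^2}\le\frac12.$$
So the sum of $\Pi^{-6}$ over all finite sequences of hints is at most 2. Hence at most $2(3n)^{6b}$ sequences have $\Pi\le(3n)^b$. There are $rn^2a\le n^3t^K$ windows. Since $n\ge16$ and $b\ge2$,
$$|\mathcal F_t|\le2(3n)^{6b}n^3t^K\le n^{9b+4}t^K\le n^{11b}t^K.\qquad■$$

**Theorem 10** *Let $b\ge K$ be an integer and $J=\lceil\log_b r\rceil$. On decision lists with at most $r$ nodes, Focus $(b)$ makes fewer than*
$$T=\lceil br\log n\rceil^{2K^J}$$
*mistakes, and takes time $n^{O(bJ)}T^{O(1)}$ per trial.*

**Proof** Note that $T=t_J$, and that every $t_\ell$ is at least $\max\{r,b\log(3n)\}$. By Lemma 9, the number of experts satisfies
$$N\le2\prod_{\ell=1}^{J}n^{11b}t_\ell\le2n^{11bJ}T^2.$$
This gives the running time.

We have $J\le r$ and $K^J\le b^J<br\le B/4$. Hence
$$\log N\le1+11B+B\log B.$$
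Since $b\ge K\ge20$, we have $B\ge160$, and therefore $2\log N<B^2=t_0$.

Suppose that Focus makes $t_J$ mistakes. The sequence of these mistakes is $b^J$-focused, because $b^J\ge r$. Applying Lemma 9 $J$ times, we obtain filters $F_{J-1},\dots,F_0$ such that the output of $F_\ell$ is $b^\ell$-focused and has length $t_\ell$. The final output is $1$-focused, so its $t_0$ instances have a common label $o$.

The expert with these filters and this label makes $t_0$ predictions, none of them wrong. Lemma 2 gives $t_0\le2\log N$, a contradiction. ■

**Theorem 11** *For every fixed $0<\varepsilon\le1$, decision lists with at most $r$ nodes and any number of layers can be learned with $O(2^{r^\varepsilon}\log n)$ mistakes, in time $n^{O((\log\log n)^{8/\varepsilon})}$ per trial.*

**Proof** If $r<K^{8/\varepsilon}$, use Halving. If $r^\varepsilon\ge2\log n$, use Rivest's algorithm, noting that $rn\le n^2\le2^{r^\varepsilon}$. In both cases Theorem 3 gives the claimed bounds.

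Otherwise, run Focus $(b)$ with $b=\lceil K^{2/\varepsilon}\rceil$. Then
$$K^J\le K\cdot r^{\log K/\log b}\le Kr^{\varepsilon/2}.$$
Since $r^\varepsilon<2\log n$, both $J$ and $\log B$ are $O(K)$. Since $r\ge K^{8/\varepsilon}$, we have $K^2\le r^{\varepsilon/4}$. Thus
$$\log T=2K^J\log B=O(K^2r^{\varepsilon/2})=O(r^{3\varepsilon/4}),$$
and so $T=O(2^{r^\varepsilon})$. In particular $T=O(n^2)$, and the time per trial is $n^{O(bJ)}=n^{O(K^{1+2/\varepsilon})}$. ■

### 4.2 Learning with an Unknown Number of Nodes

Focus does not use $D$. If $r$ is unknown as well, try the guesses $2,3,\dots$ in turn, with $\varepsilon/2$ in place of $\varepsilon$. Move to the next guess when the current mistake bound or time bound is exceeded. No guess beyond the true $r$ is reached, so the mistake bound grows by a factor of $O(r)$. Since $r\,2^{r^{\varepsilon/2}}=O(2^{r^\varepsilon})$, Theorem 11 still holds, with $16/\varepsilon$ in place of $8/\varepsilon$. The same argument applies to Theorem 13 below, with $34/\varepsilon$ in place of $17/\varepsilon$.

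### 4.3 A Hybrid Algorithm in Almost Linear Time

The running time in Theorem 11 becomes $n^{o(1)}$ if the algorithm is given few enough variables. One more cascade lets us arrange this.

**Lemma 12** *Let $\nu\le n$. Suppose that a deterministic algorithm $\mathcal A$ learns decision lists with at most $r$ nodes over $\nu$ variables, with an integer mistake bound $M$ and time $\tau$ per trial. Put $a=3M+\lceil4\log n\rceil+1$. Then decision lists with at most $r$ nodes over $n$ variables can be learned with $O(ra^2n/\nu)$ mistakes, in time $rn(\tau+\nu)\,\mathrm{polylog}(n)$ per trial.*

**Proof** If $a\ge\nu$, Rivest's algorithm suffices. Otherwise let $g=\lfloor(\nu-1)/a\rfloor\ge1$. Consider the cascade with unit weights and parameters $a$ and $q=n/g$. An instance accepted at stage $j$ has at most $g$ variables that are fresh at that stage.

Create an expert for each stage $j$ and each variable $v$. It predicts on the first $a$ instances of $S_j$ in which $v$ occurs, and abstains otherwise. On each such instance it does the following.

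1. It deletes the variables that are not fresh at stage $j$.
2. It renames the remaining variables $1,2,\dots$ in the order in which it first meets them, keeping the names from one instance to the next.
3. It sets variable $\nu$ to 1 and passes the result to its own copy of $\mathcal A$, whose prediction it adopts.

At most $ag\le\nu-1$ names are needed. If a copy of $\mathcal A$ fails or exceeds time $\tau$ on inconsistent data, its expert abstains from then on. Run Vote on these $rn\le n^2$ experts. They share one cascade, so the time bound holds.

Suppose that Vote makes $\lceil(r+1)aq\rceil$ mistakes. Apply Lemma 6(b) to this sequence, and consider the expert $(j,v^*)$. It never deletes a predecessor of $v^*$, since these are rare and hence fresh whenever they occur. Its examples are therefore consistent with a list of at most $r$ nodes over $\nu$ variables. This list consists of the predecessors of $v^*$ that receive names, in their original order and with their original outputs, followed by variable $\nu$ with the output of $v^*$.

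This expert makes $a$ predictions, at most $M$ of them wrong. Lemma 2 gives $a\le4\log n+3M$, a contradiction. So Vote makes $O(ran/g)=O(ra^2n/\nu)$ mistakes. ■

**Theorem 13** *Fix $0<\varepsilon\le1$ and let $\delta=(\log\log n)^{-17/\varepsilon}$. Decision lists with at most $r$ nodes and any number of layers can be learned with $O(2^{r^\varepsilon}n^{1-\delta})$ mistakes, in time $rn^{1+o(1)}$ per trial.*

**Proof** We may assume that $n$ is large. Let $\nu=\lceil n^{2\delta}\rceil=n^{o(1)}$. Let $\mathcal A$ be the algorithm of Theorem 11 with parameter $\varepsilon/2$, for lists with at most $\min\{r,\nu\}$ nodes over $\nu$ variables. Its time per trial is
$$\tau=\nu^{O((\log\log n)^{16/\varepsilon})}=n^{O((\log\log n)^{-1/\varepsilon})}=n^{o(1)}.$$
In Lemma 12 we have $a=O(2^{r^{\varepsilon/2}}\log n)$. The resulting mistake bound is
$$O\big(r\,4^{r^{\varepsilon/2}}\,n^{1-2\delta}\log^2n\big)=O\big(2^{r^\varepsilon}n^{1-\delta}\big),$$
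because $\log^2n=O(n^\delta)$. ■

**Corollary 14** *For every constant $A\ge1$, decision lists with at most $(\log n)^A$ nodes can be learned*

1. *with $2^{O(\sqrt{\log n})}$ mistakes, in time $n^{\mathrm{poly}(\log\log n)}$ per trial;*
2. *with $n/2^{(\log n)^{1-o(1)}}$ mistakes, in time $n^{1+o(1)}$ per trial.*

**Proof** Take $\varepsilon=1/(2A)$ in Theorems 11 and 13. Then $r^\varepsilon\le\sqrt{\log n}$, whereas $\delta\log n=(\log n)^{1-o(1)}$. ■

When $D$ is known, one can run whichever of Multi-Layered Winnow and the hybrid has the smaller bound. This gives
$$O\big(\min\{D^2r^D\log n,\ 2^{r^\varepsilon}n^{1-\delta}\}\big)$$
mistakes in time $rn^{1+o(1)}$ per trial.

## 5. Concluding Remarks and Open Problems

We have shown that the factor $r^D$ can be replaced by $2^{r^\varepsilon}$ in nearly polynomial time, and that lists of polylogarithmic length have a sublinear mistake bound in almost linear time. Our analysis leaves the following questions unanswered.

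- *Does Theorem 11 hold in polynomial time?* Definition 4 uses about $\log\log n$ list sizes, which forces $b$ to grow with $n$. In addition, the hints of the $J$ filters are enumerated independently.
- *Can $\delta$ in Theorem 13 be made constant, in polynomial time?* By Lemma 12, a positive answer to the first question would more than suffice.
- *Is the exponent $D$ optimal for constant $D$?* We do not know whether $r^{o(D)}\log n$ mistakes are attainable in time polynomial in $n$, with a degree independent of $D$.

## References

R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proceedings of COLT*, 2009.

A. Blum. On-line algorithms in machine learning. In *Proceedings of the Workshop on On-Line Algorithms*, Dagstuhl, 1996.

A. Blum. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26:5–23, 1997.

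A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40, 1995.

A. Dhagat and L. Hellerstein. PAC learning with irrelevant attributes. In *Proceedings of FOCS*, 1994.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection closed concept classes. *Machine Learning*, 5(2):165–196, 1990.

A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

Z. Nevo and R. El-Yaniv. On online learning of decision lists. *Journal of Machine Learning Research*, 3:271–301, 2002.

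V. Podolskii and N. V. Proskurin. Polynomial threshold functions for decision lists. arXiv:2207.09371, 2022.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

R. A. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Proceedings of COLT*, PMLR 23:14.1–14.19, 2012.

L. G. Valiant. Projection learning. *Machine Learning*, 37(2):115–130, 1999.
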